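# The Complexity of Rigorous Lower Bounds for Convex Programs with Few Uncertain Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex programs with finite simple bounds whose objective and $m$ constraints depend smoothly on $k$ interval parameters, under a uniform Slater condition. The task is to find a lower bound that is valid for all parameter values and lies within $\varepsilon$ of the smallest optimal value. Uniform subdivision needs $O(\varepsilon^{-k})$ convex solves. We show, without any nondegeneracy assumption, that $O(\varepsilon^{-k+k/(2m+k+4)})$ solves suffice, and so do $O(\varepsilon^{-k/2-m}\log(1/\varepsilon))$. Conversely, for all $s\ge2$ and $0<\eta<1$ we construct one family of fixed size with $C^s$ data on which every method based on point evaluations and solves needs $\varepsilon^{-(1-\eta)k}$ of them for small $\varepsilon$. The worst-case exponent is therefore below $k$ for every $m$, and tends to $k$ as $m$ grows. For explicitly given, well-scaled linear programs with affine parameters, no algorithm polynomial in the input length has an exponent below $k$, unless the strong exponential time hypothesis fails.

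**Mathematics Subject Classifications.** 90C25, 90C31, 90C60, 65G30

**Key words:** Convex programming, Degenerate problems, Global optimization, Oracle complexity, Rigorous error bounds, Sensitivity analysis

## 1. Introduction

Families of convex programs that depend on a few parameters arise in two ways. The parameters may be uncertain data, or they may be the few variables that make a global optimization problem nonconvex. In both cases one needs a lower bound of the optimal value that holds on a whole parameter box.

Jansson [10] obtains such a bound by postprocessing one approximate primal-dual solution; see Neumaier and Shcherbina [14] for linear programs with exact data. His bound covers degenerate problems, but its error is in general of first order in the radius $r$ of the box. In his degenerate example the bound is $1-24r+O(r^2)$, while the smallest optimal value is $1-6r+O(r^2)$. With $k$ parameters, uniform subdivision then needs about $\varepsilon^{-k}$ boxes for accuracy $\varepsilon$. A second-order bound would need about $\varepsilon^{-k/2}$.

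The exponent $k/2$ is familiar when the nonconvexity lies in the objective (Vavasis [18]). For parameters in the constraints, Kannan and Barton [11] show that established schemes which branch only on the parameters may be of first order. Robertson, Cheng and Scott [16] relate the order of such schemes to the smoothness of the value function. These results concern particular schemes. For linear programs with one parameter in the matrix, Derval et al. [7] give bounds and an adaptive method, and Boveroux et al. [4] study the complexity of the extreme optimal values. NP-hardness with one parameter is implicit in Matsui [12]. None of this, to our knowledge, determines how the necessary work grows with $1/\varepsilon$.

Our aim is to find out how much convexity in the remaining variables helps. We assume finite simple bounds, smooth dependence on the parameters and Slater's condition, and we allow arbitrary degeneracy.

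* For every fixed number $m$ of constraints, uniform subdivision can be beaten by a power of $\varepsilon$, whatever the number of variables. The gain comes from comparing the output of the solver at distant parameter values.
* No fixed gain is possible for all $m$. In a suitable fixed dimension, and with data of any prescribed finite smoothness, $\varepsilon^{-(1-\eta)k}$ evaluations are needed merely to verify a correct bound.
* Under the strong exponential time hypothesis, the exponent $k$ is optimal for explicitly given linear programs, if the dependence on the input length is to be polynomial.

The second result does not follow from the classical lower bounds for smooth global optimization [13]. A bump of depth $\varepsilon$ with bounded $C^s$ norm has width at least of order $\varepsilon^{1/s}$, so bumps in the parameters give only the exponent $k/s$. We use degeneracy to make smooth data produce a much rougher value function.

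Section 2 fixes the notation. Section 3 contains the basic estimates, and Section 4 turns them into algorithms. The hard smooth example is constructed in Section 5. Section 6 treats linear programs, and Section 7 lists what remains open.

## 2. Notation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_1$ for the maximum, Euclidean and sum norms. Let $X\subset\mathbf R^n$ be a compact box and $P=[0,1]^k$. For $p\in P$ consider

$$f^*(p):=\min\{f(x;p):\ G(x;p)\le0,\ x\in X\},\tag{1}$$

where $G$ has $m$ components. We assume the following, with a known constant $M\ge1$.

(a) The functions $f$ and $G_i$ are continuous and convex in $x$.

(b) They are differentiable in $p$. The functions and their partial derivatives with respect to $p$ are bounded by $M$ in absolute value, and these derivatives are $M$-Lipschitz in $p$.

(c) For each $p$ there is $x^\circ\in X$ with $G_i(x^\circ;p)\le-1/M$ for all $i$.

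Put $f_{\min}:=\min_{p\in P}f^*(p)$. An *$\varepsilon$-sharp lower bound* is a number in $[f_{\min}-\varepsilon,f_{\min}]$.

Let $L(x,y;p):=f(x;p)+y^TG(x;p)$ and $0\le\tau\le1$. A *$\tau$-record* at $p$ consists of a feasible point $x_p$ and a vector $y_p\ge0$ with

$$v_p:=f(x_p;p)\le\min_{x\in X}L(x,y_p;p)+\tau.\tag{2}$$

Then $v_p-\tau\le f^*(p)\le v_p$. By (a) and (c), a $0$-record exists at every $p$. The bound of [10, Lemma 1] underestimates the minimum in (2), so it is one way to verify a record. To a record we attach $\hat y_p:=(1,y_p)\in\mathbf R^{m+1}$ and the $k\times(m+1)$ matrix

$$D_p:=(\nabla_pf,\nabla_pG_1,\dots,\nabla_pG_m)(x_p;p).$$

A *solve* is the computation, for one fixed $p$ and a prescribed accuracy, of a record or of a minimizer of $L(\cdot,y;p)$ on $X$. An *evaluation* returns $f$, $G$ and their derivatives at one point $(x,p)$.

In Sections 3 and 4, the constants in $O(\cdot)$ depend only on $k,m,M$ and can be computed from them.

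## 3. Rigorous Bounds from Several Records

We start with an inexact form of the saddle point inequality that underlies the classical sensitivity theorems [3].

**LEMMA 1.** *Every $\tau$-record satisfies $\|y_p\|_1\le M(2M+1)$. For $\tau$-records at $p$ and $q$,*

$$v_q-v_p\le(q-p)^TD_p\hat y_q+O(|q-p|^2)+\tau.\tag{3}$$

*In particular, $|v_q-v_p|\le O(|q-p|)+\tau$, and $f^*$ is Lipschitz continuous.*

*Proof.* Inserting $x^\circ$ in (2) gives $-M\le M-\|y_p\|_1/M+1$. By (2) and (b),

$$v_q-\tau\le L(x_p,y_q;q)\le L(x_p,y_q;p)+(q-p)^TD_p\hat y_q+O(|q-p|^2).$$

Finally $L(x_p,y_q;p)\le v_p$, since $x_p$ is feasible. □

At an unsampled parameter $t$ near $p$, inequality (3) involves the unknown quantities $D_t$ and $\hat y_t$. In a degenerate problem they need not be close to $D_p$ and $\hat y_p$. We show that distant records can nevertheless determine the products $D_t\hat y_p$ and $D_p\hat y_t$.

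For $0<\tau\le1$ put

$$\delta:=\tau^{1/(2m+k+4)},\qquad r:=1/\lceil\delta/\tau\rceil.\tag{4}$$

Then $\delta r\le\tau\le2\delta r$ and $r\le\delta^2$. Suppose that $\tau$-records are given on the grid of spacing $r$ in $P$.

The *$i$-class* of a grid point $p$ is the integer part of the vector

$$\delta^{-1}\big(p_i,\ y_p,\ \text{row $i$ of }D_p\big)\in\mathbf R^{2m+2}.$$

A grid point $q$ is an *$i$-partner* of $p$ if it has the same $i$-class, differs from $p$ only in coordinate $i$, and satisfies $|q_i-p_i|\ge r/\delta$. We call $p$ *regular* if, for every $i$, it has $i$-partners on both sides.

**LEMMA 2.** *If $p$ is regular, $t\in P$ and $|t-p|\le r$, then*

$$f^*(t)=v_p+(t-p)^TD_p\hat y_p+O(\tau).\tag{5}$$

*Proof.* Choose a $0$-record at $t$. Fix $i$ and write $K(a,b):=(D_a\hat y_b)_i$. Let $q$ be an $i$-partner of $p$, and put $h:=q_i-p_i$. Since $r/\delta\le|h|\le\delta$, each of $r$, $\tau$ and $h^2$ is $O(\delta|h|)$. By Lemma 1, so is $v_t-v_p$.

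Apply (3) to the ordered pairs $(p,q)$, $(q,p)$, $(t,q)$ and $(q,t)$. Up to errors $O(\delta|h|)$, this gives

$$hK(q,p)\le v_q-v_p\le hK(p,q),\qquad hK(q,t)\le v_q-v_p\le hK(t,q).$$

Since $p$ and $q$ have the same $i$-class, replacing $q$ by $p$ in either argument changes $K$ by $O(\delta)$. The first chain therefore yields $v_q-v_p=hK(p,p)+O(\delta|h|)$. The second then yields

$$hK(p,t)-O(\delta|h|)\le hK(p,p)\le hK(t,p)+O(\delta|h|).$$

This holds for a positive and for a negative $h$, and for every $i$. Hence both $D_p\hat y_t$ and $D_t\hat y_p$ equal $D_p\hat y_p+O(\delta)$.

Now apply (3) to $(p,t)$ and $(t,p)$. We obtain (5) with error $O(\delta r+r^2+\tau)=O(\tau)$. □

**LEMMA 3.** *At most $O(r^{-(k-1)}\delta^{-(2m+3)})$ grid points are not regular.*

*Proof.* Consider a grid line in direction $i$. By (b) and Lemma 1, its points fall into $O(\delta^{-(2m+2)})$ $i$-classes. A point without an $i$-partner on the right lies within $r/\delta$ of the rightmost point of its class on this line. Each class contains at most $1/\delta+1$ such points. The same holds on the left, and there are $O(r^{-(k-1)})$ grid lines. □

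## 4. Algorithms

**ALGORITHM 1.**

1. Compute $\tau$-records on the grid of spacing $r$ from (4). Find the regular points by sorting.
2. For each regular $p$, approximate $f^*$ on the cell $\{t\in P:|t-p|\le r/2\}$ by the affine function in (5).
3. Divide every other cell into boxes of width at most $\tau$. Compute one $\tau$-record in each box and use its value as a constant approximation.
4. Subtract the error bounds of Lemmas 1 and 2.

**THEOREM 1.** *Assume (a)–(c) and $0<\varepsilon\le1/2$. With $\tau$ a suitable constant multiple of $\varepsilon$, Algorithm 1 computes a piecewise affine function $\underline f$ with $f^*-\varepsilon\le\underline f\le f^*$ on $P$, and hence an $\varepsilon$-sharp lower bound. The number of solves is*

$$O\big(\varepsilon^{-k+k/(2m+k+4)}\big).$$

*Proof.* All approximations have error $O(\tau)$ by Lemmas 1 and 2. Step 1 uses $O(r^{-k})$ solves. Step 3 uses $O(\delta^{-k})$ solves per cell, so by Lemma 3 its total is

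$$O\big(r^{-k}\,r\,\delta^{-(2m+k+3)}\big)=O\big(r^{-k}\,\tau\,\delta^{-(2m+k+4)}\big)=O(r^{-k}).$$

Finally, $r^{-k}=O((\delta/\tau)^k)$. □

If $m$ is small compared with $k$, it is better to discretize the multipliers and use the approximation method of Dudley [8] and Bronshtein and Ivanov [5].

Let $Y:=\{y\ge0:\|y\|_1\le M(2M+1)\}$. Choose $C_1$ such that $L(x,y;p)-C_1\|p\|^2$ is concave in $p$ for all $x\in X$ and $y\in Y$. Let $\Lambda$ bound the Euclidean norm of its gradient in $p$. The function

$$\varphi_y(p):=\min_{x\in X}L(x,y;p)-C_1\|p\|^2$$

is concave in $p$, has everywhere a supergradient of norm at most $\Lambda$, and is Lipschitz in $y$. By duality, $f^*(p)=C_1\|p\|^2+\max_{y\in Y}\varphi_y(p)$.

**ALGORITHM 2.** Let $y$ range over a $\tau$-net of $Y$, and let $z$ range over a Euclidean $\sqrt\tau$-net of the ball $\|z\|\le\Lambda+\sqrt k$.

1. For each pair compute $p_{yz}\in P$ and $\varphi_{yz}\le\varphi_y(p_{yz})$ such that

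$$\varphi_{yz}-\tfrac12\|p_{yz}-z\|^2\ge\max_{p\in P}\big(\varphi_y(p)-\tfrac12\|p-z\|^2\big)-\tau.\tag{6}$$

2. Return
$$\underline f(p):=C_1\|p\|^2+\max_y\ \min_{\|g\|\le\Lambda}\ \max_z\ \big(\varphi_{yz}+g^T(p-p_{yz})\big).$$

**THEOREM 2.** *Under the assumptions of Theorem 1, and with $\tau$ a suitable constant multiple of $\varepsilon$, Algorithm 2 yields $f^*-\varepsilon\le\underline f\le f^*$ on $P$ with $O(\varepsilon^{-k/2-m}\log(1/\varepsilon))$ solves.*

*Proof.* Taking for $g$ a supergradient of $\varphi_y$ at $p$ shows that $\underline f\le f^*$. Conversely, given $p$ and $g$, choose $z$ with $\|p-g-z\|\le\sqrt\tau$. With $d:=p_{yz}-p$, inequality (6) gives

$$\varphi_{yz}-\varphi_y(p)\ge(p-z)^Td+\tfrac12\|d\|^2-\tau\ge g^Td-\tfrac32\tau.$$

Thus $\underline f\ge f^*-O(\tau)$.

There are $O(\tau^{-m-k/2})$ pairs $(y,z)$. One solve supplies an approximate value and an approximate supergradient of $\varphi_y$. The ellipsoid method in $\mathbf R^k$ therefore achieves (6) with $O(\log(1/\tau))$ solves. □

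## 5. A Hard Smooth Example

The example rests on a representation of a long linear order by vectors of fixed dimension. The first step of its proof is the usual fingerprint comparison of integers (cf. [1, 15]). The second step uses the same coordinates on all scales, an idea familiar from Assouad's embedding [2]. Its correction terms come from the group law of the Heisenberg group.

**LEMMA 4.** *For $0<\beta\le1$ there are an integer $\nu=O(\beta^{-4})$, a power of two $b\ge4$, and $c>0$ with the following property. For every power $B$ of $b$ there are vectors $a_d,e_d$ $(0\le d<B)$ in the unit ball of $\mathbf R^\nu$ with*

$$a_d^Te_d=0,\qquad\operatorname{sign}(d'-d)\,a_d^Te_{d'}\ge cB^{-\beta}\quad(d\ne d').\tag{7}$$

*Proof.* Let $N:=\lceil11/\beta\rceil$ and $b:=2^N$. Hoeffding's inequality for random sign vectors gives $2^N$ unit vectors in dimension $12N^3$ whose pairwise inner products are at most $1/(2N)$ in absolute value. Assign distinct such vectors $z(\cdot)$ to the binary words of length less than $N$.

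For $0\le d<b$, let $d^{(i)}$ be the $i$th of its $N$ bits, most significant first, and let $d^{(<i)}$ be the word preceding that bit. Put

$$\kappa(d,d'):=\sum_{i=1}^Nz(d^{(<i)})^Tz(d'^{(<i)})\,\big(d'^{(i)}-d^{(i)}\big).$$

This matrix has rank at most $24N^4$ and zero diagonal. For $d\neq d'$, the terms before the first differing bit vanish, the term at that bit is $\operatorname{sign}(d'-d)$, and each later term has absolute value at most $1/(2N)$. Hence $|\kappa(d,d')-\operatorname{sign}(d'-d)|\le1/2$.

Now let $B=b^T$. Write $0\le d<B$ with base-$b$ digits $d_1,\dots,d_T$, most significant first. With $\rho:=1/36$ define

$$K(d,d'):=\sum_{i,j}\rho^{i+j}\kappa(d_i,d'_j)-\sum_{i<j}\rho^{i+j}\kappa(d'_i,d'_j)-\sum_{i>j}\rho^{i+j}\kappa(d_i,d_j).$$

A factorization of $\kappa$ writes the first sum as the inner product of two geometrically weighted sums of vectors. The second sum depends only on $d'$, and the third only on $d$. Thus $K$ is an inner product in dimension $\nu:=24N^4+2$ of vectors that are bounded independently of $T$. Also $K(d,d)=0$.

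Suppose that $d$ and $d'$ first differ in digit $l$. The contribution of $(i,j)$ vanishes if $\min(i,j)<l$. That of $(l,l)$ has the sign of $d'-d$ and size at least $\rho^{2l}/2$. The remaining contributions total at most

$$3\rho^{2l}\big((1-\rho)^{-2}-1\big)\le9\rho^{2l+1}=\rho^{2l}/4.$$

Since $\rho^2>2^{-11}\ge b^{-\beta}$, we get $\operatorname{sign}(d'-d)K(d,d')\ge B^{-\beta}/4$. Rescaling the vectors gives (7). □

We next build a convex problem that reads the digits of a parameter in $J$ stages. Each stage has an amplitude so small that it can be smoothed without destroying its finest detail.

Fix $s\ge2$ and $0<\beta\le1$, and put $J:=\lceil2s\log_2((s+2)/\beta)\rceil$. The construction depends on an index $\ell\ge1$. Constants may now depend on $k,s,\beta$, but not on $\ell$. Define

$$\lambda_j:=\ell(2s+1)^j(2s)^{J-j},\quad h:=b^{-\lambda_0},\quad B_j:=b^{\lambda_j-\lambda_{j-1}},\quad R_j:=(B_1\cdots B_j)^{-1},$$

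with $R_0:=1$. Since $\lambda_j=(1+\frac1{2s})\lambda_{j-1}$, we have

$$R_{j-1}B_j^{2s}=h^{-1},\qquad(s+2)\lambda_0\le\beta\lambda_J.\tag{8}$$

Let $a_{j,d},e_{j,d}$ be the vectors of Lemma 4 for $B=B_j$, rescaled so that $\|e_{j,d}\|_1\le1/J$. After decreasing $c$, they satisfy (7) with margin $\delta_j:=cB_j^{-\beta}\le1$. Note that $\delta_1\ge\dots\ge\delta_J$. Put

$$\sigma_1:=1,\qquad\sigma_{j+1}:=\sigma_j\delta_j/16,\qquad\mu:=R_J\sigma_{J+1}/4.$$

The variables are $\xi=(\alpha,w)$, with blocks $\alpha_j,w_j\in\mathbf R^\nu$ for $1\le j\le J$. Let $V$ be the set of pairs $(y,\theta)$ in which $y=(y_1,\dots,y_J)$ is a signed coordinate unit vector of $\mathbf R^{\nu J}$ and $\theta\in\{0,1\}^J$. For $0\le d<B_j$ define

$$\begin{aligned}\pi_{j,d}:={}&\sigma_jR_j\big(B_jw_j-(d+\theta_j)\alpha_j\big)^Te_{j,d}-dR_j\sum_{i>j}\sigma_i\alpha_i^Ty_i\\&+\mu\big(\|\alpha_j-a_{j,d}\|^2-\|\alpha_j\|^2\big).\end{aligned}$$

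This expression is affine in $\xi$ for fixed $(y,\theta)$, and affine in $(y,\theta)$ for fixed $\xi$. For $(y,\theta)\in V$, its gradient in $\xi$ is $O(\sigma_jR_{j-1})$.

Let $\Pi_j$ be the convolution in $\xi$ of $\max_d\pi_{j,d}$ with a fixed smooth, symmetric, compactly supported probability density, scaled to radius $\varrho_j:=c'\delta_j/B_j$. The small constant $c'$ is chosen below. The function $\Pi_j$ is smooth and convex, and $\Pi_j\ge\max_d\pi_{j,d}$ by Jensen's inequality. Set

$$g_{y,\theta}(\xi,u):=\sum_{j=1}^J\Big(\sigma_j(u\alpha_j-R_{j-1}w_j)^Ty_j+\Pi_j\Big),$$

$$F(\xi,u):=\mu\|\alpha\|^2+\max_{(y,\theta)\in V}g_{y,\theta}(\xi,u).$$

Every $u\in[0,1]$ has an expansion

$$u_1=u,\qquad u_j=(d_j+u_{j+1})/B_j,\qquad d_j\in\{0,\dots,B_j-1\},\quad u_{j+1}\in[0,1].$$

Call $u$ a *node* if $u_{J+1}=1/2$ and $B_j/4\le d_j<3B_j/4$ for all $j$. There are $2^{-J}/R_J$ nodes. At a node, every $u_j$ lies in $[1/4,3/4]$, and we define $\xi(u)$ by $\alpha_j=a_{j,d_j}$ and $w_j=u_ja_{j,d_j}$.

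**LEMMA 5.** *If $c'$ is small enough, then:*

*(i) $F(\xi,u)\ge0$ for all $\xi$ and all $u\in[0,1]$;*

*(ii) $F(\xi(u),u)=0$ at every node;*

*(iii) on $[-1,1]^{2\nu J}\times[0,1]$, each $g_{y,\theta}$ and its derivatives up to order $s$ are $O(h^{-1})$.*

*Proof.* In $\mu\|\alpha\|^2+g_{y,\theta}$, replace each $\Pi_j$ by its minorant $\pi_{j,d_j}$. Using $u=\sum_{i<j}d_iR_i+R_{j-1}u_j$, the result is

$$\begin{aligned}\sum_{j=1}^J\Big[&\sigma_jR_{j-1}(u_j\alpha_j-w_j)^T(y_j-e_{j,d_j})\\&+\sigma_jR_j(u_{j+1}-\theta_j)\,\alpha_j^Te_{j,d_j}+\mu\|\alpha_j-a_{j,d_j}\|^2\Big].\end{aligned}\tag{9}$$

This is affine in $(y,\theta)$. It is nonnegative at the point $y_j=e_{j,d_j}$, $\theta_j=u_{j+1}$, which lies in the convex hull of $V$. This proves (i).

At $\xi(u)$, expression (9) vanishes for all $(y,\theta)$, by (7). For (ii) it remains to show that $\Pi_j=\pi_{j,d_j}$ at this point. For $d\ne d_j$ we have there

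$$\begin{aligned}\pi_{j,d}-\pi_{j,d_j}={}&-\sigma_jR_j(d-d_j+\theta_j-u_{j+1})\,a_{j,d_j}^Te_{j,d}\\&-(d-d_j)R_j\sum_{i>j}\sigma_i\alpha_i^Ty_i+\mu\|a_{j,d_j}-a_{j,d}\|^2.\end{aligned}$$

Because $|\theta_j-u_{j+1}|\le3/4$, the number $d-d_j+\theta_j-u_{j+1}$ has the sign of $d-d_j$ and size at least $|d-d_j|/4$. The sum over $i$ has size at most $2\sigma_{j+1}$. By (7),

$$\pi_{j,d}-\pi_{j,d_j}\le-|d-d_j|R_j(4\sigma_{j+1}-2\sigma_{j+1})+4\mu\le-R_j\sigma_{j+1}.$$

Within distance $\varrho_j$ of $\xi(u)$, this difference changes by $O(\sigma_jR_{j-1}\varrho_j)=O(c'R_j\sigma_{j+1})$. For small $c'$, the maximum therefore equals the affine function $\pi_{j,d_j}$ on the whole ball. Convolution leaves its value at the centre unchanged, which proves (ii).

For (iii), note that $\varrho_j^{-1}=O(B_j^2)$. The derivatives of $\Pi_j$ of order $i$, $1\le i\le s$, are $O(R_{j-1}\varrho_j^{1-i})=O(R_{j-1}B_j^{2s})$, which is $O(h^{-1})$ by (8). All other terms are bounded. □

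**THEOREM 3.** *Let $k\ge1$, $s\ge2$ and $0<\eta<1$. There is a family (1) with $X=[-1,1]^n$, data in $C^s(X\times P)$ and*

$$n,m\le C_s\,k\,\eta^{-(2s+5)},$$

*where $C_s$ depends only on $s$, which satisfies (a)–(c), has $f_{\min}=0$, and has the following property. For every sufficiently small $\varepsilon>0$ there are at least $\varepsilon^{-(1-\eta)k}$ functions $\psi\in C^\infty(\mathbf R^{n+k})$ with pairwise disjoint supports such that:*

*(i) $0\le\psi\le2\varepsilon$, and all derivatives of $\psi$ up to order $s$ are bounded by $1$;*

*(ii) $f-\psi$ is convex in $x$;*

*(iii) the family with objective $f-\psi$ has $f_{\min}=-2\varepsilon$.*

*Proof.* Take $\beta:=\eta/4$.

*The family.* For each sufficiently large $\ell$, pack the slab $1/(\ell+1)\le p_1\le1/\ell$ with $\Omega(\ell^{-2}h^{-k})$ cubes of side $h=h(\ell)$. On such a cube let $(u^1,\dots,u^k)\in[0,1]^k$ be the normalized coordinates. Fix a smooth function $0\le\chi\le1$ with compact support in $(0,1)^k$ that equals $1$ on $[1/4,3/4]^k$. Put $\omega(p):=h^{s+2}\chi(u^1,\dots,u^k)$ on the cube, and $\omega:=0$ outside all cubes.

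With variables $x=(\xi^1,\dots,\xi^k,z_1,\dots,z_k)$, define

$$f:=\sum_{i=1}^k\big(z_i+\omega\mu\|\alpha^i\|^2\big),\qquad G_{i,y,\theta}:=\omega\,g_{y,\theta}(\xi^i,u^i)-z_i.$$

Here $\mu$ and $g$ belong to the index $\ell$ of the cube. The sizes $n=k(2\nu J+1)$ and $m=2k\nu J2^J$ do not depend on $\ell$ and satisfy the stated bound.

By Lemma 5(iii), the terms containing $\omega$ are $O(h)$ on the $\ell$th slab, together with their derivatives up to order $s$. Since $\sum_\ell h(\ell)<\infty$, the data are $C^s$. Starting from a large enough $\ell$, we have $|\omega g_{y,\theta}|\le1/2$. Then $z_i=1$ gives Slater points, and on each cube

$$f^*(p)=\omega(p)\sum_{i=1}^k\min_{|\xi|\le1}F(\xi,u^i).$$

Outside the cubes $f^*=0$. Hence $f_{\min}=0$ by Lemma 5.

*The perturbations.* Choose a cube and a $k$-tuple of nodes. Let $\bar\alpha$ be the corresponding value of $\alpha=(\alpha^1,\dots,\alpha^k)$. Different tuples give vectors at distance at least $\delta_J$, because for $d\ne d'$

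$$\|a_{j,d}-a_{j,d'}\|\ge|(a_{j,d}-a_{j,d'})^Te_{j,d'}|\ge\delta_j.$$

Fix a smooth function $\phi\ge0$ supported in the ball of radius $1/3$, with a positive maximum at $0$ and Hessian of norm at most $2$. Put

$$\psi:=\omega(p)\,\mu\,\delta_J^2\,\phi\big((\alpha-\bar\alpha)/\delta_J\big)$$

on the chosen cube, and $\psi:=0$ elsewhere. These functions have disjoint supports. The term $\omega\mu\|\alpha\|^2$ in $f$ ensures (ii). By (8), the derivatives of $\psi$ up to order $s$ are $O(h^2\mu\delta_J^{-s})=O(h)$.

By Lemma 5(ii), $\psi$ attains its maximum $\Delta:=h^{s+2}\mu\delta_J^2\phi(0)$ at a feasible point with $f=0$. The perturbed family therefore has $f_{\min}=-\Delta$.

*The count.* Put $H:=b^{\lambda_J}=1/(hR_J)$. There are $\Omega(\ell^{-2}H^k)$ perturbations with index $\ell$. We have $\mu=\Omega(R_J^{1+\beta})$, $\delta_J=\Omega(R_J^\beta)$ and $R_J\ge1/H$. Also $h^{s+2}\ge H^{-\beta}$ by (8). Hence $\Delta\ge c''H^{-(1+\eta)}$ with a constant $c''>0$.

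Given a small $\varepsilon$, take the largest $\ell$ with $c''H^{-(1+\eta)}\ge2\varepsilon$, and scale each $\psi$ down to height $2\varepsilon$. This preserves (ii). As $H$ grows geometrically with $\ell$, the number of perturbations is

$$\Omega\big(\varepsilon^{-k/(1+\eta)}/\log^2(1/\varepsilon)\big).$$

For small $\varepsilon$ this exceeds $\varepsilon^{-(1-\eta)k}$. □

Consider a method that accesses the data by evaluations and is valid for all families satisfying (a)–(c) with a given, sufficiently large bound on the $C^s$ norm. To certify $f_{\min}\ge-\varepsilon$ for the family of Theorem 3, it must evaluate in every support. Otherwise it would certify the same bound for a family with $f_{\min}=-2\varepsilon$. It therefore needs $\varepsilon^{-(1-\eta)k}$ evaluations, even if the best evaluation points are supplied to it.

An exact solve counts as one evaluation in this argument. A Karush–Kuhn–Tucker point outside the support of $\psi$ remains one after the perturbation. A randomized method that succeeds with probability $2/3$ must meet each support with probability at least $1/3$, so it saves at most a factor of three in expectation.

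In particular, for no fixed $\kappa>0$ is there a bounding scheme that uses a bounded number of evaluations and solves per parameter box and has convergence order $1+\kappa$ on all these families. Such a scheme would need only $O(\varepsilon^{-k/(1+\kappa)})$ evaluations and solves.

To compare the bounds, consider the families on $[-1,1]^n$ that satisfy (a)–(c) and have $C^2$ norm at most $M$. Let $\gamma(k,m)$ be the infimum of all $\gamma$ such that, for every $n$ and $M$, some algorithm finds $\varepsilon$-sharp lower bounds for these families with $O(\varepsilon^{-\gamma})$ evaluations.

**COROLLARY 1.** *There are absolute constants $m_0$ and $C$ such that, for $k\ge1$ and $m\ge m_0$,*

$$\frac k2+\frac14\min\Big\{k,\Big\lfloor\frac m{m_0}\Big\rfloor\Big\}\le\gamma(k,m)\le\frac k2+m,$$

$$k-Ck\Big(\frac km\Big)^{1/9}\le\gamma(k,m)\le k-\frac k{2m+k+4}.$$

*Thus $\gamma(k,m)-k/2$ is of the exact order $\min\{k,m\}$ for $m\ge m_0$.*

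*Proof.* For fixed $n$, a solve costs $O(\log(1/\tau))$ evaluations. Indeed, the ellipsoid method finds a feasible $\tau$-optimal point in that many steps. The same run is a valid run on the problem in which $f$ and the $G_i$ are replaced by the maxima of their computed linearizations. That problem has the same Slater point and Lipschitz bounds, so the point found is $\tau$-optimal for it too. Its multipliers then satisfy (2). The upper bounds now follow from Theorems 1 and 2.

The second lower bound is Theorem 3 with $s=2$ and $\eta=(C_2k/m)^{1/9}$, after adding redundant constraints if necessary. It is trivial if $\eta\ge1$.

For the first, put $m_0:=\lceil4^9C_2\rceil$ and $k':=\min\{k,\lfloor m/m_0\rfloor\}$. Apply Theorem 3 with $k'$ parameters, $s=2$ and $\eta=1/4$. In the other $k-k'$ parameters take $\Omega(\varepsilon^{-(k-k')/2})$ disjoint nonnegative smooth bumps of height $1$ and width $\sqrt\varepsilon$, and multiply each $\psi$ by each bump. Properties (ii) and (iii) persist. Property (i) implies $|\nabla\psi|=O(\sqrt\varepsilon)$, so the products have bounded $C^2$ norm. This gives the exponent $3k'/4+(k-k')/2$. □

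## 6. Linear Programming

Theorem 3 does not apply to methods that inspect the formulas for the data, as interval arithmetic does. We therefore consider explicitly given families

$$\min z\quad\text{s.t.}\quad\Big(A_0+\sum_{i=1}^kp_iA_i\Big)x-b\le z\mathbf 1,\quad0\le x\le1,\quad0\le z\le2.\tag{10}$$

We call (10) *well scaled* if the data are rational and each row of $(A_0,\dots,A_k,b)$ has absolute sum at most $1$. Then $z=2$ gives Slater points with margin $1$, and $f^*$ is $1$-Lipschitz in the maximum norm. Solving $O(\varepsilon^{-k})$ linear programs on a grid gives an $\varepsilon$-sharp lower bound.

**THEOREM 4.** *Fix $k\ge1$. From a formula in conjunctive normal form with $N\ge4$ Boolean variables, one can construct in polynomial time a well-scaled family (10) and a number*

$$\varepsilon\ge2^{-N/k-O(N/\log N)}$$

*such that $f_{\min}=0$ if the formula is satisfiable, and $f_{\min}>\varepsilon$ otherwise.*

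*Proof.* Let $B$ be the power of two with $N\le B<2N$, and put $T:=\lceil N/(k(\log_2B-1))\rceil$. Each parameter carries $T$ digits in base $B$. Identify the Boolean variables with distinct bits among the $\log_2B-1$ low-order bits of these $kT$ digits.

For each parameter, written $p$, introduce variables $x_{jd}$ and $w_{jd,ie}$ in $[0,1]$, where $i,j\in\{1,\dots,T\}$, $i<j$ and $0\le d,e<B$. The variable $x_{jd}$ indicates that digit $j$ equals $d$. The variable $w_{jd,ie}$ linearizes $x_{jd}x_{ie}$, as in [17]. Impose

$$\sum_dx_{jd}=1,\qquad\sum_ew_{jd,ie}=x_{jd},\qquad\sum_dw_{jd,ie}=x_{ie},\tag{11}$$

$$\Big|\big(p-B^{-j}(d+\tfrac12)\big)x_{jd}-\sum_{i<j}\sum_eB^{-i}e\,w_{jd,ie}\Big|\le\tfrac14B^{-j}x_{jd}.\tag{12}$$

For each clause, require that the indicators of all digit values which make one of its literals true have sum at least $1$. Write all conditions as inequalities, divide them by $W:=2kTB$, and allow a violation $z$. This is a well-scaled family (10) of polynomial size.

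Suppose that the formula is satisfiable. Choose digits $d_j\in[B/4,3B/4)$ whose low-order bits encode a satisfying assignment, and put $p:=\sum_jd_jB^{-j}+B^{-T}/2$. The remainder after digit $j$ lies in $B^{-j}[1/4,3/4]$. The indicators and their products therefore satisfy all conditions, and $f_{\min}=0$.

Suppose now that the formula is unsatisfiable, and that for some parameter vector all unscaled conditions hold with violation at most $\zeta$. Expand each parameter as $p=\sum_{i\le j}d_iB^{-i}+B^{-j}u_{j+1}$ with $u_{j+1}\in[0,1]$, and put

$$E_j:=B^{-j}\sum_d|d-d_j|\,x_{jd}.$$

In (12), write $e=d_i+(e-d_i)$ and use the second equation of (11). This gives

$$B^{-j}\Big(\big|d_j-d+u_{j+1}-\tfrac12\big|-\tfrac14\Big)x_{jd}\le T\zeta+\sum_{i<j}B^{-i}\sum_e|e-d_i|\,w_{jd,ie}.$$

For $d\ne d_j$, the bracket on the left is at least $|d-d_j|/4$. Summing over these $d$ and using the third equation of (11), we obtain

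$$\tfrac14E_j\le2BT\zeta+\sum_{i<j}E_i,\qquad\text{hence}\qquad E_j\le8BT\,5^{j-1}\zeta.$$

The sum of all $x_{jd}$ with $d\ne d_j$, over all digits of all parameters, is thus at most $8kT^2B(5B)^T\zeta$.

Some clause is false under the assignment encoded by the digits $d_j$. Its inequality contains only indicators with $d\ne d_j$, so their sum is at least $1-\zeta$. It follows that

$$\zeta\ge\zeta_0:=\big(9kT^2B(5B)^T\big)^{-1}.$$

Take $\varepsilon:=\zeta_0/(2W)$. Since $(5B)^T\le10^TB\,2^{N/k}$ and $T=O(N/\log N)$, this number has the stated size. □

**COROLLARY 2.** *Fix $k\ge1$ and $0<\eta<1$. Suppose that $\varepsilon$-sharp lower bounds for well-scaled families (10) can be computed in time $\varepsilon^{-(1-\eta)k}$ times a polynomial in the input length. Then the strong exponential time hypothesis [9] is false. If such bounds always have certificates of validity that can be checked deterministically in this time, then its nondeterministic version [6] is false.*

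*Proof.* For the family of Theorem 4, an $\varepsilon$-sharp lower bound is positive exactly when the formula is unsatisfiable. Unsatisfiability could therefore be decided, or certified, in time $2^{(1-\eta)N+o(N)}$ times a polynomial, whatever the clause width. □

## 7. Conclusions

Under (a)–(c) and for fixed $m$, rigorous sensitivity analysis needs polynomially fewer solves than uniform subdivision, even for degenerate problems. In the worst case over $C^2$ data, the exponent exceeds the second-order value $k/2$ by an amount of order $\min\{k,m\}$ once $m\ge m_0$. It tends to $k$ as $m$ grows, and no finite degree of smoothness prevents this. In this sense the first-order behaviour of the bound in [10] cannot be improved uniformly in the problem size.

The exact value of $\gamma(k,m)$ remains open. For fixed $k$, we place $k-\gamma(k,m)$ only between constant multiples of $m^{-1}$ and $m^{-1/9}$. The results are asymptotic, and we make no claim about the practical efficiency of the two algorithms.
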